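# Exact Multipliers, Metric Inequality and Stable Chain Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting Fréchet subdifferential of $g(f_1,\dots,f_n)$ on an Asplund space, where $g$ is lower semicontinuous and none of the functions need be Lipschitz. Suppose that each $f_i$ is either continuous, or lower semicontinuous with $g$ strictly increasing in its $i$-th variable. We prove that one estimate on Fréchet subgradients is then necessary and sufficient for each of two properties: a metric inequality uniform under translations, and the validity of the chain rule of Ngai and Théra for all flat one-parameter $C^1$ deformations of the $f_i$. We also determine exactly which subgradients these deformations produce. With "nondecreasing" in place of "strictly increasing", we obtain a point-based chain rule with weaker hypotheses and a smaller right-hand side than theirs.

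*Mathematics Subject Classification.* 49J52, 90C30.

*Key words and phrases.* Limiting Fréchet subdifferential, composite function, qualification condition, metric inequality, Asplund space.

## 1. Introduction

Let $X$ be an Asplund space. Let $f_1,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $f_{m+1},\dots,f_n:X\to\mathbb R$ be continuous. Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and nondecreasing in its first $m$ variables. Put
$$\varphi(x)=g[f_1,\dots,f_n](x):=g(f_1(x),\dots,f_n(x)),$$
with the value $+\infty$ outside $\bigcap_i\operatorname{dom}f_i$. Fix $\bar x\in\operatorname{dom}\varphi$ and set $\bar y=(f_1(\bar x),\dots,f_n(\bar x))$. These assumptions and notations are used throughout.

Ngai and Théra [17, Theorems 4.1 and 4.10] used the metric inequality to prove the chain rule
$$\hat\partial\varphi(\bar x)\subseteq\bigcup_{\lambda\in\hat\partial g(\bar y)}\Big\{\sum_{\lambda_i\ne0}\hat\partial(\lambda_if_i)(\bar x)+\sum_{\lambda_i=0}\partial^\infty_\pm f_i(\bar x)\Big\}.\tag{1.1}$$
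Here $\partial^\infty_\pm f_i$ means $\partial^\infty f_i$ for $i\le m$ and, as their proof requires, $\partial^\infty f_i\cup\partial^\infty(-f_i)$ for $i>m$. They assume that all but one of the epigraphs ($i\le m$) and graphs ($i>m$) are sequentially normally compact. They also assume that no nontrivial sum of elements of the sets $\partial_\pm^\infty f_i(\bar x)$ vanishes, with a further condition when $g$ is not Lipschitz, and that
$$x_k\to\bar x,\quad\varphi(x_k)\to\varphi(\bar x)\quad\Longrightarrow\quad f_i(x_k)\to f_i(\bar x),\ \ i\le m.\tag{C}$$
The first two assumptions involve all the inner functions and all signs, whatever $g$ may be.

The coderivative chain rule [16, Theorem 3.41] treats $(f_1,\dots,f_n)$ as one mapping. Splitting its coderivative into components again calls for a condition on the inner functions alone. Such conditions have been studied in metric, directional and asymptotic forms [1], [11], [12], [14], [15], [19]. The fuzzy chain rule of Borwein and Zhu [3, Section 3.5], related to [2], needs no qualification condition, but its multiplier is only close to a subgradient of $g$. For non-Lipschitz $f_i$ this error matters, because an arbitrarily small multiplier can contribute a large subgradient.

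Our aim is to remove this error and thereby find the exact qualification condition. For the equivalences we assume
$$g(y-te_i)<g(y)\qquad\text{for all }y\in\operatorname{dom}g,\ t>0,\ i\le m.\tag{H}$$
If all the $f_i$ are continuous, we may take $m=0$, and (H) is void. Thus (H) covers both cases in which [17, Remark 4.4] verifies (C). We prove the following.

- Under (H), the estimate (Q) of Section 3 is **necessary and sufficient** for (1.1) to hold for every flat deformation of the inner functions. If (Q) holds, we compute the set of all subgradients produced by these deformations. If it fails, that set is the whole dual space (Theorem 4.1).
- Without (H), but with (C), it suffices to impose the hypotheses of [17] on the sign patterns taken by subgradients of $g$, the first $m$ signs being counted as positive. Only these patterns enter the conclusion (Theorem 4.3). This strengthens Theorems 4.1 and 4.10 of [17] in their full generality.
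- For continuous semialgebraic inner functions, this point-based condition is equivalent to (Q) (Corollary 4.5). We also characterize the locally Lipschitz $g$ for which (1.1) holds for all continuous inner functions (Corollary 4.6).

Necessity refers to stability under deformation. A particular family $(f_i)$ may satisfy (1.1) without satisfying (Q).

Section 2 contains notation and two lemmas. Section 3 establishes the representation by exact multipliers and characterizes the uniform metric inequality. The chain rules are proved in Section 4 and applied to constrained minimization in Section 5.

## 2. Basic definitions and auxiliary results

Products carry the sum norm, $|\cdot|$ is the Euclidean norm, and $d_C$ and $\delta_C$ are the distance and indicator functions of a set $C$. The *Fréchet subdifferential* $\partial^F\psi(w)$ at $w\in\operatorname{dom}\psi$ consists of the $w^*$ such that
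$$\psi(w')\ge\psi(w)+\langle w^*,w'-w\rangle-o(\|w'-w\|).$$
It is empty outside $\operatorname{dom}\psi$.

We write $w_k\xrightarrow{\psi}w$ if $w_k\to w$ and $\psi(w_k)\to\psi(w)$. The *limiting subdifferential* $\hat\partial\psi(w)$ is the set of weak\* limits of sequences $w_k^*\in\partial^F\psi(w_k)$ with $w_k\xrightarrow{\psi}w$. The *singular subdifferential* $\partial^\infty\psi(w)$ is defined in the same way from $s_kw_k^*$ with $s_k\to0^+$.

We put $N^F(C,\cdot)=\partial^F\delta_C$. A closed set $C$ is *sequentially normally compact* (SNC) at $w$ if every weak\* null sequence $w_k^*\in N^F(C,w_k)$ with $w_k\to w$ is norm null.

Besides Ekeland's principle [7], we use the following facts about lsc functions on Asplund spaces.

**(F1)** *Fuzzy sum rule* [8]. If $\ell$ is Lipschitz and $\psi+\ell$ has a finite local minimum at $w$, there are $w_k\xrightarrow{\psi}w$, $v_k\to w$, $w_k^*\in\partial^F\psi(w_k)$ and $v_k^*\in\partial^F\ell(v_k)$ with $\|w_k^*+v_k^*\|\to0$.

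**(F2)** [16]. Every $w\in\operatorname{dom}\psi$ admits a sequence $w_k\xrightarrow{\psi}w$ with $\partial^F\psi(w_k)\ne\emptyset$. In particular, $0\in\partial^\infty\psi(w)$. Bounded sequences in the dual have weak\* convergent subsequences.

**(F3)** [10], [17, Proposition 2.1]. Let $(w^*,-s)\in N^F(\operatorname{epi}\psi,(w,\alpha))$. If $s\neq0$, then $s>0$, $\alpha=\psi(w)$ and $w^*/s\in\partial^F\psi(w)$; conversely, every subgradient gives such normals. If $s=0$, then $w^*$ is a norm limit of elements of $s_k\partial^F\psi(w_k)$, with $s_k\to0^+$ and $w_k\xrightarrow{\psi}w$.

These facts and the two lemmas below also apply when the epigraph is only closed near the point $(w,\psi(w))$ under consideration. Indeed, set $\psi$ equal to $+\infty$ outside $\{w':\|w'-w\|\le r,\ \psi(w')\le\psi(w)+r\}$, with $r$ small. The new function is lsc, and has the same epigraph and subgradients near that point.

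The first lemma is our main tool. It says that if some components of all nearby subgradients vanish, then the corresponding variables can be removed from the error term. Its proof is in the spirit of Ioffe's treatment of horizontal normals [10].

**Lemma 2.1.** *Let $E$ be Asplund, let $\psi$ be lsc on $E\times\mathbb R^p$, and let $(w^*,0)\in\partial^F\psi(w_0,t_0)$. Suppose that $\beta=0$ whenever $(v^*,\beta)\in\partial^F\psi(w,t)$ and $(w,t,\psi(w,t),v^*,\beta)$ is sufficiently close in norm to $(w_0,t_0,\psi(w_0,t_0),w^*,0)$. Then, for each $\epsilon>0$,*
$$\psi(w,t)\ge\psi(w_0,t_0)+\langle w^*,w-w_0\rangle-\epsilon\|w-w_0\|$$
*for all $(w,t)$ near $(w_0,t_0)$.*

*Proof.* We may assume that $(w_0,t_0)=0$, $\psi(0)=0$, $w^*=0$, and that $\epsilon$ is as small as we wish. Choose $r\in(0,\epsilon)$ such that $\psi(w,t)\ge-\frac\epsilon2(\|w\|+|t|)$ on the closed ball $B$ of radius $r$.

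Suppose that $\psi(w_1,t_1)+\epsilon\|w_1\|<0$ at a point of $B$ with $|t_1|<r/4$. Then $t_1\ne0$. Put $e=t_1/|t_1|$ and
$$G(w,t)=\psi(w,t)+\epsilon\|w\|+\epsilon\,d_{[0,t_1]}(t)+\kappa\langle e,t\rangle,$$
where $\kappa\in(0,\epsilon/4]$ is so small that $G(w_1,t_1)<0$. On $B$ we have
$$G(w,t)\ge\tfrac\epsilon4(\|w\|+|t|)-\epsilon|t_1|.$$
If $\langle e,t\rangle\le0$, then $d_{[0,t_1]}(t)=|t|$, so $G(w,t)\ge0$. Hence every point of $B$ at which $G<0$ is interior to $B$ and satisfies $\langle e,t\rangle>0$ and $|\psi(w,t)|\le\epsilon r$.

By Ekeland's principle, one such point $(w_2,t_2)$ minimizes $G+\frac\kappa4\|\cdot-(w_2,t_2)\|$ on $B$. Write this function as $\psi+\ell$. The function $\ell$ is convex and Lipschitz with constant $\epsilon+5\kappa/4$. On the half-space $\langle e,t\rangle>0$, the function $d_{[0,t_1]}$ is nondecreasing in the direction $e$. Every subgradient $(u^*,b)$ of $\ell$ there satisfies $\langle b,e\rangle\ge3\kappa/4$.

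By (F1), $\psi$ has a subgradient $(v^*,\beta)$ of norm at most $2\epsilon$ with $\langle\beta,e\rangle\le-\kappa/2$. Its base point and the value of $\psi$ there can be taken arbitrarily close to $(w_2,t_2)$ and $\psi(w_2,t_2)$. For small $\epsilon$ this contradicts the hypothesis. □

The second lemma is essentially known; compare [12] and [18, Chapter 10].

**Lemma 2.2.** *Let $E,Z$ be Asplund, and let $\psi$ be lsc on $E\times Z$ and finite at $(\bar w,0)$. The following are equivalent.*

*(a) There is $K>0$ such that $\|p^*\|\le K(1+\|w^*\|)$ whenever $(w^*,p^*)\in\partial^F\psi(w,p)$ and $(w,p,\psi(w,p))$ is near $(\bar w,0,\psi(\bar w,0))$.*

*(b) There is $a>0$ such that $d_{\operatorname{epi}\psi(\cdot,q)}(w,\alpha)\le a\|p-q\|$ for all $p,q$ near $0$ and all $(w,\alpha)\in\operatorname{epi}\psi(\cdot,p)$ near $(\bar w,\psi(\bar w,0))$.*

*Suppose they hold, that $(w,\psi(w,0))$ is near $(\bar w,\psi(\bar w,0))$, and that $w^*\in\partial^F\psi(\cdot,0)(w)$. Then there are $(w_k,p_k)\xrightarrow{\psi}(w,0)$ and $(w_k^*,p_k^*)\in\partial^F\psi(w_k,p_k)$ with $\|w_k^*-w^*\|\to0$.*

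*Proof.* Statement (b) is the Aubin property of $p\mapsto\operatorname{epi}\psi(\cdot,p)$. By [16, Theorem 4.7], it holds if and only if, for some $K$, all Fréchet normals $(w^*,p^*,-s)$ to $\operatorname{epi}\psi$ at nearby points satisfy $\|p^*\|\le K(|s|+\|w^*\|)$. By (F3), this is equivalent to (a).

For the last assertion, fix $\epsilon\in(0,1)$. We claim that, for $(w',p)$ near $(w,0)$,
$$\psi(w',p)\ge\psi(w,0)+\langle w^*,w'-w\rangle-\epsilon\|w'-w\|-2a(\|w^*\|+1)\|p\|.$$
By lower semicontinuity, only points with $\psi(w',p)$ near $\psi(w,0)$ need checking. For these, (b) gives $(w'',\alpha)\in\operatorname{epi}\psi(\cdot,0)$ with
$$\|w''-w'\|+|\alpha-\psi(w',p)|\le2a\|p\|.$$
The subgradient inequality for $w^*$, evaluated at $w''$, proves the claim. Now apply (F1) and let $\epsilon\to0$. □

## 3. Exact multipliers and the metric inequality

For $\mathbf x=(x_1,\dots,x_n)\in X^n$, write $F(\mathbf x)=(f_1(x_1),\dots,f_n(x_n))$. On the Asplund space $Z=X^n\times\mathbb R^n$ define
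$$\Phi(\mathbf x,c)=g(F(\mathbf x)+c),$$
with the value $+\infty$ if some $f_i(x_i)$ is infinite. Put $Ax=(x,\dots,x,0)\in Z$ and $\bar z=A\bar x$. Then $\varphi=\Phi\circ A$, and $A^*(\xi,\lambda)=\xi_1+\dots+\xi_n$.

**Lemma 3.1.** *Assume (H), and let $z=(\mathbf x,c)\in\operatorname{dom}\Phi$. If $z^k=(\mathbf x^k,c^k)\to z$ and $\limsup\Phi(z^k)\le\Phi(z)$, then $F(\mathbf x^k)\to F(\mathbf x)$. Moreover, $\operatorname{epi}\Phi$ is closed near $(z,\Phi(z))$.*

*Proof.* Put $y=F(\mathbf x)+c$ and $y^k=F(\mathbf x^k)+c^k$. Obtain $\hat y^k$ from $y^k$ by replacing $y_i^k$ with $\min\{y_i^k,y_i\}$ for $i\le m$. Then $\hat y^k\to y$ and $g(y^k)\ge g(\hat y^k)$. This argument shows that $\Phi$ is lsc at every point where $F$ is finite.

Suppose that $y_j^k\ge y_j+t$ along a subsequence, for some $j\le m$ and $t>0$. Along that subsequence,
$$\liminf g(y^k)\ge\liminf g(\hat y^k+te_j)\ge g(y+te_j)>g(y),$$
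a contradiction. This proves the first assertion.

It follows that $F$ is bounded on the part of $\operatorname{epi}\Phi$ near $(z,\Phi(z))$. At limits of such points $F$ is finite, and so $\Phi$ is lsc there. This proves the second assertion. □

Consider quadruples $(\mathbf x,y,\xi,\lambda)\in X^n\times\mathbb R^n\times(X^*)^n\times\mathbb R^n$ with $F(\mathbf x)$ and $g(y)$ finite. Convergence of quadruples means norm convergence of $(\mathbf x,F(\mathbf x),y,g(y),\xi,\lambda)$. Let $\mathcal A$ be the set of quadruples such that
$$\lambda\in\partial^Fg(y),\tag{3.1}$$
$$\xi_i\in\partial^F(\lambda_if_i)(x_i)\ \text{ if }\lambda_i\ne0,\qquad \xi_i=0\ \text{ if }\lambda_i=0.\tag{3.2}$$
No error is allowed in (3.1), and a zero multiplier contributes nothing in (3.2). Note that (3.1) forces $\lambda_i\ge0$ for $i\le m$, so the functions $\lambda_if_i$ in (3.2) are lsc.

Let $\mathcal B$ be the set of quadruples such that $(\xi,\lambda)\in\partial^F\Phi(\mathbf x,y-F(\mathbf x))$.

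**Theorem 3.2.** *Under (H), the set $\mathcal A\cap\mathcal B$ is dense both in $\mathcal B$ and in $\mathcal A$.*

*Proof. Density in $\mathcal B$.* Take a quadruple in $\mathcal B$ and put $z=(\mathbf x,c)=(\mathbf x,y-F(\mathbf x))$. Varying $c$ alone gives (3.1).

Let $\lambda_i\neq0$, and suppose that $\xi_i\notin\partial^F(\lambda_if_i)(x_i)$. Then there are $\eta>0$ and $u_k\to x_i$ such that, with $\Delta_k=f_i(u_k)-f_i(x_i)$,
$$b_k:=\langle\xi_i,u_k-x_i\rangle-\lambda_i\Delta_k>\eta\|u_k-x_i\|.$$
Since $\lambda_if_i$ is lsc, $\Delta_k\to0$. Also $\|u_k-x_i\|+|\Delta_k|=O(b_k)$. Replacing $(x_i,c_i)$ by $(u_k,c_i-\Delta_k)$ leaves $\Phi$ unchanged. The subgradient inequality for $\Phi$ therefore gives $b_k\le o(b_k)$, which is impossible. Thus the first half of (3.2) holds throughout $\mathcal B$.

Now let $O$ be a nonempty relatively open subset of $\mathcal B$. Choose a quadruple in $O$ whose $\lambda$ has the largest possible number of nonzero coordinates, and let $j$ be an index with $\lambda_j=0$. By maximality, all nearby members of $\mathcal B$ have multipliers with the same support. In view of Lemma 3.1, we can apply Lemma 2.1 to $\Phi$ with $t=c_j$. For each $\epsilon>0$ it gives
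$$\Phi(z')\ge\Phi(z)+\langle\xi_j,x_j'-x_j\rangle-\epsilon\|x_j'-x_j\|\tag{3.3}$$
for all $z'$ near $z$ that differ from $z$ only in the coordinates $x_j$ and $c_j$.

If $j\le m$, decreasing $c_j$ alone contradicts (H). Hence $j>m$, and $f_j$ is continuous. For $x_j'$ near $x_j$ we may therefore take $c_j'=c_j-f_j(x_j')+f_j(x_j)$ in (3.3). Then $\Phi(z')=\Phi(z)$, so $\|\xi_j\|\le\epsilon$. It follows that $\xi_j=0$, and the chosen quadruple belongs to $\mathcal A$.

*Density in $\mathcal A$.* Let $(\mathbf x,y,\xi,\lambda)\in\mathcal A$. Consider each $i$ with $\lambda_i=0$ and each sign $\tau$, taking only $\tau=1$ if $i\le m$. By (F2), choose $\zeta_i^\tau\in\partial^F(\tau f_i)(x_i^\tau)$ with $(x_i^\tau,f_i(x_i^\tau))$ as close to $(x_i,f_i(x_i))$ as desired.

Next take a small $\eta>0$. Among the pairs $(y',\lambda')$ with $\lambda'\in\partial^Fg(y')$ and
$$|y'-y|+|g(y')-g(y)|+|\lambda'-\lambda|<\eta,$$
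choose one for which $I=\{i:\lambda_i'\ne0\}$ has the most elements. Define
$$(x_i',\xi_i')=\begin{cases}(x_i,(\lambda_i'/\lambda_i)\xi_i)&\text{if }\lambda_i\ne0,\\ (x_i^\tau,|\lambda_i'|\zeta_i^\tau),\ \ \tau=\operatorname{sgn}\lambda_i',&\text{if }\lambda_i=0\ne\lambda_i',\\ (x_i,0)&\text{if }\lambda_i'=0.\end{cases}$$
For small $\eta$, the quadruple $(\mathbf x',y',\xi',\lambda')$ belongs to $\mathcal A$ and is as close to the original one as desired. We show that it belongs to $\mathcal B$.

Fix $\epsilon\in(0,1)$ and put $\chi(s)=s-\epsilon|s|$, an increasing function. By maximality of $I$, Lemma 2.1 applies to $g$, with $t$ formed by the coordinates outside $I$. It yields
$$g(y'+h)\ge g(y')+\sum_{i\in I}\chi(\lambda_i'h_i)\qquad\text{for small }h.\tag{3.4}$$
If $I$ contains every index, (3.4) follows directly from the definition of $\partial^F g$.

Put $z'=(\mathbf x',y'-F(\mathbf x'))$, and let $v=(\mathbf u,b)\to0$ in $Z$. To check the subgradient inequality, it suffices to consider sequences along which $\limsup\Phi(z'+v)\le\Phi(z')$. By Lemma 3.1, $h=F(\mathbf x'+\mathbf u)-F(\mathbf x')+b$ then tends to $0$. For $i\in I$,
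$$\lambda_i'h_i\ge\langle\xi_i',u_i\rangle+\lambda_i'b_i-o(\|v\|).$$
Since $\chi$ is increasing, (3.4) gives
$$\Phi(z'+v)\ge\Phi(z')+\langle(\xi',\lambda'),v\rangle-M\epsilon\|v\|-o(\|v\|),$$
with $M$ independent of $\epsilon$. Hence $(\xi',\lambda')\in\partial^F\Phi(z')$. □

Assumption (H) cannot be omitted from this theorem: take $n=m=1$, $g=0$ and $f_1=\delta_{\{0\}}$ on $\mathbb R$.

Call a quadruple *$\delta$-close to $\bar x$* if all the numbers
$$\|x_i-\bar x\|,\quad|f_i(x_i)-\bar y_i|,\quad|y-\bar y|,\quad|g(y)-g(\bar y)|$$
are less than $\delta$. Call a sequence of quadruples *centred at $\bar x$* if these numbers tend to zero. Our qualification condition is the following.

**(Q)** *There are $K,\delta>0$ such that every quadruple in $\mathcal A$ that is $\delta$-close to $\bar x$ satisfies*
$$|\lambda|+\sum_{i=1}^n\|\xi_i\|\le K\Big(1+\Big\|\sum_{i=1}^n\xi_i\Big\|\Big).\tag{3.5}$$

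To state its metric counterpart, for $p=(h_1,\dots,h_n,c)\in Z$ put
$$\varphi_p(x)=\Phi(Ax+p)=g\big(f_1(x+h_1)+c_1,\dots,f_n(x+h_n)+c_n\big).$$

**(UMI)** *There is $a>0$ such that $d_{\operatorname{epi}\varphi_q}(x,\alpha)\le a\|p-q\|$ for all $p,q$ near $0$ and all $(x,\alpha)\in\operatorname{epi}\varphi_p$ near $(\bar x,\varphi(\bar x))$.*

**Theorem 3.3.** *Under (H), conditions (Q) and (UMI) are equivalent. If they hold, then for each $x^*\in\partial^F\varphi(\bar x)$ there is a sequence in $\mathcal A$, centred at $\bar x$, with $\|\sum_i\xi_i^k-x^*\|\to0$.*

*Proof.* Being $\delta$-close is an open condition, and (3.5) is preserved under limits. By Theorem 3.2 and Lemma 3.1, (Q) is therefore equivalent to the existence of $K$ such that
$$\|z^*\|\le K(1+\|A^*z^*\|)\tag{3.6}$$
for all $z^*\in\partial^F\Phi(z)$ with $(z,\Phi(z))$ near $(\bar z,\Phi(\bar z))$.

The Fréchet subgradients of $\psi(x,p)=\Phi(Ax+p)$ are the pairs $(A^*z^*,z^*)$ with $z^*\in\partial^F\Phi(Ax+p)$. The equivalence now follows from Lemma 2.2. The last assertion follows from the same lemma and Theorem 3.2. □

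**Remark 3.4.** Let $f_i=\delta_{S_i}$ for closed sets $S_i$, and let $g(y)=\sum y_i$. Taking $q=0$ in (UMI) gives the metric inequality $d_{\cap S_i}\le a\sum d_{S_i}$ of [17]. In this special case Theorem 3.3 is the known dual characterization of transversality; see [13] and the references there.

As in [17, Theorem 3.8], the implication (Q) ⇒ (UMI) characterizes Asplund spaces. A non-Asplund Banach space has an equivalent norm $N$ that is nowhere Fréchet differentiable [4]. Choose $0\ne\ell\in X^*$ and put
$$f_1=-N,\qquad f_2=\ell^{1/3},\qquad f_3=N-\ell^{1/3},\qquad g(y)=y_1+y_2+y_3.$$
Then $\partial^Ff_1$ is everywhere empty, so (Q) holds vacuously. However, $\varphi=0$, and translating $f_2$ shows that (UMI) fails at $0$.

Theorem 3.2 also removes the multiplier error from the fuzzy chain rule of [3].

**Corollary 3.5.** *Assume (H). Let $x^*\in\partial^F\varphi(\bar x)$, let $\delta>0$, and let $V$ be a weak\* neighbourhood of $0$ in $X^*$. Then some quadruple in $\mathcal A$ that is $\delta$-close to $\bar x$ satisfies $x^*\in\sum_i\xi_i+V$.*

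*Proof.* The weak fuzzy sum rule [8] states that, for lsc $\psi_1,\psi_2$ on an Asplund space, each element of $\partial^F(\psi_1+\psi_2)(z)$ is weak\* approximable by elements of $\partial^F\psi_1(z_1)+\partial^F\psi_2(z_2)$, with $(z_j,\psi_j(z_j))$ arbitrarily close to $(z,\psi_j(z))$.

Apply it to $(x^*,0,\dots,0)\in\partial^F(\Phi+\delta_{AX})(\bar z)$. The operator $A^*$ is weak\* continuous and annihilates the normals to $AX$. Thus $x^*$ is weak\* approximable by elements of $A^*\partial^F\Phi(z)$ with $(z,\Phi(z))$ arbitrarily close to $(\bar z,\Phi(\bar z))$. Lemma 3.1 and Theorem 3.2 complete the proof. □

## 4. Subdifferential calculus

We first refine the limiting subdifferentials of $g$ by recording signs. Let $\partial_sg(\bar y)$ be the set of pairs $(\lambda,\sigma)\in\mathbb R^n\times\{-1,0,1\}^n$ for which there are $y^k\xrightarrow{g}\bar y$ and $\lambda^k\in\partial^Fg(y^k)$ such that
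$$\lambda^k\to\lambda,\qquad\sigma_i=1\ \ (i\le m),\qquad\sigma_i=\operatorname{sgn}\lambda_i^k\ \text{ for all }k\ \ (i>m).$$
Define $\partial_s^\infty g(\bar y)$ in the same way, with $s_k\lambda^k\to\lambda$ for some $s_k\to0^+$. For a pair in either set, put
$$D_i(\lambda,\sigma)=\begin{cases}\hat\partial(\lambda_if_i)(\bar x)&\text{if }\lambda_i\ne0,\\ \partial^\infty(\sigma_if_i)(\bar x)&\text{if }\lambda_i=0,\ \sigma_i\ne0,\\ \{0\}&\text{if }\sigma_i=0.\end{cases}$$
Set
$$\Sigma=\bigcup_{(\lambda,\sigma)\in\partial_sg(\bar y)}\sum_{i=1}^nD_i(\lambda,\sigma),\qquad\Sigma^\infty=\bigcup_{(\lambda,\sigma)\in\partial^\infty_sg(\bar y)}\sum_{i=1}^nD_i(\lambda,\sigma).$$
By (F2), $\Sigma$ is contained in the right-hand side of (1.1). Finally, let $\mathcal R$ be the set of weak\* limits of $\sum_i\xi_i^k$ along sequences in $\mathcal A$ centred at $\bar x$.

A *flat deformation* of $(f_i)$ is a family
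$$\tilde f_i(x,t)=f_i(x+h_i(x,t))+c_i(x,t),\qquad(x,t)\in X\times\mathbb R,$$
where $P=(h_1,\dots,h_n,c):X\times\mathbb R\to Z$ is of class $C^1$, and $P$ and $P'$ vanish on $X\times\{0\}$.

The map $(x,t)\mapsto(x+h_i(x,t),t)$ is a local $C^1$ diffeomorphism whose derivative at $(\bar x,0)$ is the identity. Consequently
$$\hat\partial(\tau\tilde f_i)(\bar x,0)=\hat\partial(\tau f_i)(\bar x)\times\{0\},\qquad\partial^\infty(\tau\tilde f_i)(\bar x,0)=\partial^\infty(\tau f_i)(\bar x)\times\{0\},\tag{4.1}$$
where $\tau=1$ for $i\le m$ and $\tau=\pm1$ otherwise. Thus a flat deformation preserves all the data entering (1.1).

We can now state the main result.

**Theorem 4.1.** *Let $X$ be Asplund and assume (H). The following assertions are equivalent:*

*1) condition (Q) holds;*

*2) the uniform metric inequality (UMI) holds;*

*3) for every flat deformation, the chain rule (1.1) holds for $g[\tilde f_1,\dots,\tilde f_n]$ at $(\bar x,0)$.*

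*More precisely, let $\mathcal U$ be the union of the sets $\hat\partial g[\tilde f_1,\dots,\tilde f_n](\bar x,0)$ over all flat deformations. Then*
$$\mathcal U=\begin{cases}\mathcal R\times\{0\}&\text{if (Q) holds},\\ X^*\times\mathbb R&\text{if (Q) fails}.\end{cases}\tag{4.2}$$
*In the first case, $\hat\partial\varphi(\bar x)\subseteq\mathcal R\subseteq\Sigma$.*

The proof needs a lemma on passing to the limit. For later use, let $\mathcal A_\eta$ be defined like $\mathcal A$, with (3.1) replaced by
$$\lambda\in\partial^Fg(y)+\big([0,\eta]^m\times\{0\}^{n-m}\big).$$
In particular, $\mathcal A_0=\mathcal A$.

**Lemma 4.2.** *Let $(\mathbf x^k,y^k,\xi^k,\lambda^k)\in\mathcal A_{\eta_k}$ be centred at $\bar x$, with $\eta_k\to0$. Suppose that $s_k\equiv1$ (respectively, $s_k\to0^+$) and that $s_k(\xi^k,\lambda^k)$ is bounded. Then there is $(\lambda,\sigma)\in\partial_sg(\bar y)$ (respectively, $\partial_s^\infty g(\bar y)$) such that, along a subsequence,*
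$$s_k\lambda^k\to\lambda,\qquad\operatorname{sgn}\lambda_i^k=\sigma_i\ \ (i>m),\qquad s_k\xi_i^k\xrightarrow{w^*}\xi_i\in D_i(\lambda,\sigma)\ \ (1\le i\le n).$$

*Proof.* By (F2), pass to a subsequence along which all these sequences converge and all the signs of the $\lambda_i^k$ are constant. Put $\sigma_i=1$ for $i\le m$. Since $\eta_k\to0$, the pair $(\lambda,\sigma)$ belongs to the stated set.

If $\lambda_i^k=0$ for all $k$, then $\xi_i=0\in D_i(\lambda,\sigma)$. Otherwise $s_k\xi_i^k\in s_k|\lambda_i^k|\,\partial^F(\sigma_if_i)(x_i^k)$ and $s_k|\lambda_i^k|\to|\lambda_i|$. The conclusion follows from the definition of $\hat\partial$ when $\lambda_i\ne0$, and from that of $\partial^\infty$ when $\lambda_i=0$. □

*Proof of Theorem 4.1.* By Theorem 3.2 and Lemma 3.1, $\mathcal R$ is the set of weak\* limits of $A^*z_k^*$, where
$$z_k\xrightarrow{\Phi}\bar z,\qquad z_k^*\in\partial^F\Phi(z_k).\tag{4.3}$$
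Write $w=(x,t)$. The deformed composite function is $\tilde\varphi(w)=\Phi(Ax+P(w))$.

*Step 1: the upper estimate.* Assume (Q), and put $\psi(w,p)=\Phi(Ax+P(w)+p)$. The map $(w,p)\mapsto(w,Ax+P(w)+p)$ is a $C^1$ diffeomorphism. Hence the Fréchet subgradients of $\psi$ are the pairs $(w^*,z^*)$ with
$$z^*\in\partial^F\Phi(Ax+P(w)+p),\qquad w^*=(A^*z^*,0)+P'(w)^*z^*.$$
Near $(\bar x,0)$ we have $K\|P'(w)\|\le1/2$. Thus (3.6) gives $\|z^*\|\le2K(1+\|w^*\|)$, and Lemma 2.2 applies to $\psi$.

Let $w^*\in\hat\partial\tilde\varphi(\bar x,0)$. Apply Lemma 2.2, with error less than $1/k$, to the $k$-th term of a sequence defining $w^*$. We obtain sequences satisfying (4.3), and points $w_k\to(\bar x,0)$, such that
$$(A^*z_k^*,0)+P'(w_k)^*z_k^*\xrightarrow{w^*}w^*.$$
The left-hand side is bounded, so $(z_k^*)$ is bounded. Hence $P'(w_k)^*z_k^*\to0$ and $w^*\in\mathcal R\times\{0\}$.

Taking $P=0$ gives $\hat\partial\varphi(\bar x)\subseteq\mathcal R$. The inclusion $\mathcal R\subseteq\Sigma$ follows from (3.5) and Lemma 4.2.

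*Step 2: construction of deformations.* Take any sequences satisfying (4.3), and any bounded linear operators $T_k:X\times\mathbb R\to Z$ with $\|T_k\|\to0$. Passing to a subsequence, assume that $\|z_k-\bar z\|+\|T_k\|\le16^{-k}$.

Put $t_k=4^{-k}$. Let $\beta$ be a $C^1$ function on $\mathbb R$, supported in $(1/2,2)$ and equal to $1$ near $1$. Define
$$P(x,t)=\sum_{k\ge1}\beta(t/t_k)\big[z_k-\bar z+T_k(x-\bar x,t-t_k)\big].$$
The terms have disjoint supports in $t$. Uniformly for $x$ in bounded sets, $P(x,t)=O(t^2)$ and $P'(x,t)=O(|t|)$ as $t\to0$. Thus $P$ defines a flat deformation.

Since $P(\bar x,t_k)=z_k-\bar z$ and $P'(\bar x,t_k)=T_k$, we have $(\bar x,t_k)\xrightarrow{\tilde\varphi}(\bar x,0)$ and
$$(A^*z_k^*,0)+T_k^*z_k^*\in\partial^F\tilde\varphi(\bar x,t_k).\tag{4.4}$$
The choice $T_k=0$ shows that $\mathcal R\times\{0\}\subseteq\mathcal U$.

*Step 3: failure of (Q).* If (Q) fails, so does (3.6). There are then sequences satisfying (4.3) with
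$$\frac{1+\|A^*z_k^*\|}{\|z_k^*\|}\to0.$$
Choose $v_k\in Z$ with $\langle z_k^*,v_k\rangle=1$ and $\|v_k\|\le2/\|z_k^*\|$. Given any $w^*\in X^*\times\mathbb R$, set
$$T_kw=\langle w^*-(A^*z_k^*,0),w\rangle\,v_k.$$
Then $\|T_k\|\to0$, and the left-hand side of (4.4) equals $w^*$. Hence $w^*\in\mathcal U$, and (4.2) is proved.

By (4.1), the right-hand side of (1.1) for any flat deformation contains $\Sigma\times\{0\}$ and is contained in $X^*\times\{0\}$. Together with (4.2) and Step 1, this proves 1) ⇔ 3). The equivalence 1) ⇔ 2) is Theorem 3.3. □

The use of rank-one perturbations in Step 3 is borrowed from the theory of the radius of metric regularity [5]. Perturbations with vanishing derivative were used by Gfrerer [9] to show that conditions for subregularity are sharp. Theorem 3.2 is what lets us apply these devices to non-Lipschitz inner functions.

We next give a point-based rule, which does not require (H).

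**Theorem 4.3.** *Let $X$ be Asplund and assume (C). Suppose that, for each $(\lambda,\sigma)\in\partial_s^\infty g(\bar y)$:*

*i) all but at most one of the sets $\operatorname{epi}(\sigma_if_i)$ with $\sigma_i\ne0$ are SNC at $(\bar x,\sigma_i\bar y_i)$;*

*ii) if $\xi_i\in D_i(\lambda,\sigma)$ for all $i$ and $\sum_i\xi_i=0$, then $\lambda=0$ and $\xi_1=\dots=\xi_n=0$.*

*Then (Q) holds, and*
$$\hat\partial\varphi(\bar x)\subseteq\Sigma,\qquad\partial^\infty\varphi(\bar x)\subseteq\Sigma^\infty.$$

*Proof. Step 1.* We show that there are $K,\delta>0$ such that (3.5) holds for all members of $\mathcal A_\delta$ that are $\delta$-close to $\bar x$. This implies (Q).

Otherwise there is a sequence of quadruples in $\mathcal A_{1/k}$, centred at $\bar x$, such that
$$s_k:=\Big(|\lambda^k|+\sum_i\|\xi_i^k\|\Big)^{-1}\to0,\qquad s_k\Big\|\sum_i\xi_i^k\Big\|\to0.$$
Apply Lemma 4.2. By ii), $s_k\lambda^k\to0$ and $s_k\xi_i^k\xrightarrow{w^*}0$ along the resulting subsequence.

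If $\sigma_i=0$, then $\xi_i^k=0$. If $\sigma_i\ne0$, then $s_k(\xi_i^k,-|\lambda_i^k|)$ is a Fréchet normal to $\operatorname{epi}(\sigma_if_i)$ at $(x_i^k,\sigma_if_i(x_i^k))$. By i), $s_k\|\xi_i^k\|\to0$ for all but at most one index. The same holds for the remaining index, because $s_k\|\sum_i\xi_i^k\|\to0$. This contradicts the definition of $s_k$.

*Step 2.* Let $(x,f_1(x),\dots,f_n(x),\varphi(x))$ be sufficiently close to $(\bar x,\bar y,\varphi(\bar x))$. Let $x^*\in\partial^F\varphi(x)$ and $\eta\in(0,\delta)$. We claim that there is a sequence in $\mathcal A_\eta$, centred at $x$, with $\|\sum_i\xi_i^k-x^*\|\to0$.

For $s>0$ put
$$\rho(s)=\min\Big\{1,\ \inf\{\|x'-x\|:f_i(x')\le f_i(x)-s\text{ for some }i\le m\}\Big\}.$$
This function is nondecreasing, and it is positive by lower semicontinuity. Define $\theta:\mathbb R\to\mathbb R$ by
$$\theta(0)=0,\qquad\theta'(s)=\eta\int_0^{\min\{|s|,1\}}\rho(r)\,dr.$$
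Then $\theta$ is $C^1$ and strictly increasing, with $0\le\theta'\le\eta$. If $i\le m$ and $\Delta=f_i(x')-f_i(x)<0$, then
$$\theta(\Delta)\ge-\eta|\Delta|\rho(|\Delta|)\ge-\eta|\Delta|\,\|x'-x\|.$$
Since $f_i$ is lsc, it follows that $\theta(f_i(x')-f_i(x))\ge-o(\|x'-x\|)$ on $\operatorname{dom}f_i$.

The function
$$g_1(y)=g(y)+\sum_{i\le m}\theta(y_i-f_i(x))$$
therefore satisfies (H), and $x^*\in\partial^Fg_1[f_1,\dots,f_n](x)$. The set $\mathcal A$ associated with $g_1$ is contained in the set $\mathcal A_\eta$ associated with $g$. Since $g_1-g$ is continuous, Step 1 shows that $g_1$ satisfies (Q) at $x$. Theorem 3.3, applied at $x$, proves the claim.

*Step 3.* Let $x_k\xrightarrow{\varphi}\bar x$, $x_k^*\in\partial^F\varphi(x_k)$ and $s_kx_k^*\xrightarrow{w^*}x^*$, where $s_k\equiv1$ or $s_k\to0^+$. By (C) and Step 2, there is a sequence of quadruples in $\mathcal A_{1/k}$, centred at $\bar x$, with $\|\sum_i\xi_i^k-x_k^*\|\to0$. By Step 1, $s_k(\xi^k,\lambda^k)$ is bounded. Lemma 4.2 gives $x^*\in\Sigma$ or $x^*\in\Sigma^\infty$, respectively. □

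If the graph of a continuous function $f_i$ is SNC, so are the epigraphs of $f_i$ and $-f_i$. Hence the hypotheses of [17, Theorems 4.1 and 4.10] imply those of Theorem 4.3, and their conclusions follow from ours. Both improvements are strict, even for a convex polynomial $g$.

**Example 4.4.** Let $m=0$, $g(y)=(y_1-y_2)^2$ and $\bar x=0$. At $\bar y=0$ the only multiplier is $\lambda=0$, and the sign patterns are $(0,0)$, $(1,-1)$ and $(-1,1)$.

(a) On $\mathbb R$, take $f_1(x)=x^{1/3}$ and $f_2=-f_1$. Since $\partial^\infty(\pm f_1)(0)=\pm\mathbb R_+$, Theorem 4.3 applies, whereas the qualification condition of [17] fails. Even the metric inequality used in their proof fails. The relevant sets are $\{x=y_1^3\}$ and $\{x=-y_2^3\}$. For $t>0$, the point $(0,t,t)$ is within $t^3$ of each, but at distance at least $t$ from their intersection.

(b) On $\mathbb R^2$, take $f_i(x)=x_i^{1/3}$. Now the hypotheses of [17] hold. Both (1.1) and the coderivative chain rule give the upper estimate $\mathbb R^2$, whereas $\Sigma=\{(a,b):ab\le0\}$.

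For a large class of data, the point-based hypothesis and conclusion are exact.

**Corollary 4.5.** *Let $X=\mathbb R^d$ and $m=0$. Let the $f_i$ be continuous and semialgebraic, and let $g$ be any lsc function. Then condition ii) of Theorem 4.3, imposed for all $(\lambda,\sigma)\in\partial_s^\infty g(\bar y)$, is equivalent to each assertion of Theorem 4.1. When it holds, $\mathcal U=\Sigma\times\{0\}$.*

*Proof.* Conditions (C) and i) are automatic, so ii) implies (Q).

Let $(\lambda,\sigma)$ be generated by sequences $y^k,\lambda^k,s_k$, with $s_k\equiv1$ or $s_k\to0^+$, and let $\xi_i\in D_i(\lambda,\sigma)$. We claim that $(y^k,\lambda^k)$ can be completed to a sequence in $\mathcal A$, centred at $\bar x$, with $s_k\xi_i^k\to\xi_i$.

If $\sigma_i=0$, take $(x_i^k,\xi_i^k)=(\bar x,0)$. If $\lambda_i\ne0$, take a sequence of subgradients defining $\xi_i\in\hat\partial(\lambda_if_i)(\bar x)$ and multiply its $k$-th term by $\lambda_i^k/\lambda_i$.

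In the remaining case, the function
$$r\mapsto\inf\{\|x-\bar x\|+\|r\zeta-\xi_i\|:\zeta\in\partial^F(\sigma_if_i)(x)\},$$
formed with the Euclidean norm, is semialgebraic and has lower limit $0$ as $r\to0^+$. A semialgebraic function of one variable is monotone on some interval $(0,r_0)$ [6], so its limit is $0$. Choose almost minimizing pairs $(x_i^k,\zeta^k)$ for $r=s_k|\lambda_i^k|$, and put $\xi_i^k=|\lambda_i^k|\zeta^k$. This proves the claim.

With $s_k\equiv1$, the claim gives $\Sigma\subseteq\mathcal R$. With $s_k\to0^+$, suppose that (Q) holds, multiply (3.5) by $s_k$ and pass to the limit. We get $|\lambda|+\sum\|\xi_i\|\le K\|\sum\xi_i\|$, which implies ii). Theorem 4.1 completes the proof. □

The next statement involves no deformations.

**Corollary 4.6.** *Let $g$ be Lipschitz near $\bar y$, and let $m=0$. The following are equivalent:*

*1) every Fréchet subgradient of $g$ at points near $\bar y$ has at most one nonzero coordinate;*

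*2) formula (1.1) holds on every Asplund space, for all continuous $f_i$ with $f_i(\bar x)=\bar y_i$;*

*3) the same holds on $\mathbb R^2$.*

*Proof.* Under 1), the relevant multipliers are bounded and $\sum\|\xi_i\|=\|\sum\xi_i\|$. Thus (Q) holds, and 2) follows from Theorem 4.1. Clearly 2) implies 3).

Suppose that 1) fails. There are $y^k\to\bar y$ and $\lambda^k\in\partial^Fg(y^k)$ with, say, $\lambda_1^k\lambda_2^k\ne0$. On $\mathbb R$, take $f_i(x)=\bar y_i+x\sin(1/x)$, with $f_i(0)=\bar y_i$. The derivative of $f_i$ takes every real value in every interval $(0,\delta)$. Hence there is a sequence in $\mathcal A$, centred at $0$, with $\xi^k=(k,-k,0,\dots,0)$. Condition (Q) fails, and Theorem 4.1 provides continuous functions on $\mathbb R^2$ that violate (1.1). □

**Example 4.7.** The function $\min_iy_i$ satisfies 1), but there are less elementary examples. Let $C\subset\mathbb R^2$ be a closed set such that each component of its complement is a bounded open rectangle with sides parallel to the axes. For instance, remove from the plane the open squares used to construct the Sierpiński carpet. Let $g$ be the distance to $C$ in the maximum norm.

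In each rectangle, $g$ is a minimum of affine functions of one coordinate, so its Fréchet subgradients there lie on the axes. Suppose that $y\in C$, $\lambda\in\partial^Fg(y)$ and $\lambda_1\lambda_2\ne0$. For small $t>0$, $g$ is positive on the segment joining $y+t\lambda_1e_1$ to $y+t\lambda_2e_2$. This segment lies in one rectangle, which must then contain $y$, a contradiction. Thus (1.1) holds for this $g$ and all continuous $f_1,f_2$.

## 5. Necessary optimality conditions

Consider the problem
$$(\mathcal P)\qquad\text{minimize }f_0(x)\quad\text{subject to}\quad(f_1(x),\dots,f_n(x))\in C,$$
where $f_0$ is lsc, $f_1,\dots,f_n$ are continuous, and $C\subseteq\mathbb R^n$ is closed. A constraint that $x$ belong to a closed set can be included in $f_0$. Put $g(y_0,y)=y_0+\delta_C(y)$.

**Theorem 5.1.** *Let $X$ be Asplund, and let $\bar x\in\operatorname{dom}f_0$ be a local solution of $(\mathcal P)$.*

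*(a) Let $\delta>0$, and let $V$ be a weak\* neighbourhood of $0$. There are $y\in C$ with $|y-\bar y|<\delta$, a multiplier $\lambda\in N^F(C,y)$, and points $x_i$ with $\|x_i-\bar x\|<\delta$ and $|f_i(x_i)-f_i(\bar x)|<\delta$, such that*
$$0\in\partial^Ff_0(x_0)+\sum_{\lambda_i\ne0}\partial^F(\lambda_if_i)(x_i)+V.$$

*(b) If $g[f_0,\dots,f_n]$ satisfies (Q) at $\bar x$, there is $(\lambda,\sigma)\in\partial_s\delta_C(\bar y)$, formed with $m=0$, such that*
$$0\in\hat\partial f_0(\bar x)+\sum_{i=1}^nD_i(\lambda,\sigma).$$

*Proof.* The function $g$ satisfies (H) in the variable $y_0$, and $\partial^Fg(y_0,y)=\{1\}\times N^F(C,y)$. Local optimality gives $0\in\partial^Fg[f_0,\dots,f_n](\bar x)$. Assertion (a) follows from Corollary 3.5, and (b) from Theorem 4.1. □

**Remark 5.2.** For the complementarity set $C=\{y\in\mathbb R^2_+:y_1y_2=0\}$, a Fréchet normal with two nonzero coordinates has both coordinates negative. Hence the patterns $(1,1)$, $(1,-1)$ and $(-1,1)$ occur neither in the qualification condition nor in the optimality conditions, however irregular the continuous functions $f_1,f_2$ may be.
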